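# A short proof of the arcwise connectedness of the efficient set in semistrictly quasiconcave maximization with one strictly quasiconcave objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the maximization of finitely many continuous semistrictly quasiconcave functions on a nonempty compact convex subset of $\mathbb R^n$, where at least one of the functions is strictly quasiconcave. Huy proved that the efficient solution set is arcwise connected, and Benoist proved that it is contractible. We obtain both theorems from one explicit homotopy. The proof uses only the definitions and compactness.

*Mathematics Subject Classification.* 90C29, 90C26.

*Key words and phrases.* Vector optimization, semistrict quasiconcavity, efficient set, arcwise connectedness, contractibility, reference point.

## 1. Introduction

The topology of efficient sets has a long history. Peleg [9] proved contractibility for closed convex sets of outcomes. For continuous objectives on a compact convex domain, Warburton [11] studied connectedness in the quasiconcave case, and Luc [8] obtained contractibility when every objective is strictly quasiconcave.

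The case where the objectives are semistrictly quasiconcave and only one of them need be strictly quasiconcave was treated independently by Huy and Benoist. Huy [6, Theorem 3.1] proved that the efficient set is arcwise connected. He used induction on the number of objectives, a family of constrained auxiliary problems, a homeomorphism between the efficient set and its image, and a bicriteria theorem of Choo, Schaible and Chew [5]. Benoist [2] proved contractibility. As described in the closing note of [6], his proof rests on his theory of sequentially strictly quasiconcave sets. Huy and Yen [7] later extended that result to certain noncompact domains.

Our purpose is to give a direct proof of the theorems of Huy and Benoist. Let $f_1$ be the strictly quasiconcave objective. For an efficient point $a$ and a number $t\ge 0$, we maximize
$$\min\{f_1(x)-f_1(a)-t,\ f_2(x)-f_2(a),\ \dots,\ f_m(x)-f_m(a)\}$$
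over the whole feasible region. The maximizer turns out to be unique. It is therefore efficient and continuous in $(a,t)$, and as $t$ grows it travels from $a$ to the maximizer of $f_1$. No induction, bicriteria theorem or moving constraint set is needed.

The function above is the classical max-min scalarization with a reference point; see Wierzbicki [12]. The continuity of a unique maximizer is a case of Berge's maximum theorem [3], and we prove it where it is used. Contracting a solution set by means of such maximizers is also a known idea, and the closest argument we know is that of Chen and Han [4, Theorem 3.1]. They take the images of points on a segment as reference points. They ensure uniqueness by a strictness assumption on all the objectives jointly, which forces every weakly efficient point to be efficient. Under our assumptions their reference points can give several maximizers (Example 4.1). The contribution here is the observation that uniqueness holds if one starts from an efficient point and raises only the reference level of $f_1$.

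Section 2 fixes the terminology. Section 3 contains the proof and its consequences. In Section 4 the same homotopy gives Huy's retraction theorem for two objectives.

## 2. Preliminaries

For $u,v\in\mathbb R^m$ we write $u\le v$ if $u_i\le v_i$ for all $i$, and $u\ll v$ if $u_i<v_i$ for all $i$. The notation $u<v$ means that $u\le v$ and $u\ne v$. We study the problem
$$(P)\qquad \text{Maximize } F(x)=(f_1(x),\dots,f_m(x))\quad\text{subject to } x\in X.$$
Throughout, $m\ge2$, the set $X\subset\mathbb R^n$ is nonempty, compact and convex, and every $f_i:X\to\mathbb R$ is continuous.

**Definition 2.1.** A point $x\in X$ is *efficient* if no $y\in X$ satisfies $F(x)<F(y)$. It is *weakly efficient* if no $y\in X$ satisfies $F(x)\ll F(y)$. These points form the sets $E(P)$ and $E^w(P)$, respectively.

**Definition 2.2.** A function $f:X\to\mathbb R$ is *quasiconcave* if
$$f((1-s)x+sy)\ge\min\{f(x),f(y)\}\qquad(x,y\in X,\ 0<s<1).$$
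A quasiconcave function is *semistrictly quasiconcave* if this inequality is strict whenever $f(x)\ne f(y)$. It is *strictly quasiconcave* if the inequality is strict whenever $x\ne y$.

Semistrict quasiconcavity will be used only in the following form:
$$f(z)\ge c,\quad f(a)>c\quad\Longrightarrow\quad f((1-s)z+sa)>c\quad(0<s<1).\tag{2.1}$$
If $f(z)>c$, this follows from quasiconcavity. If $f(z)=c$, then $f(z)\ne f(a)$ and the strict inequality in Definition 2.2 applies.

**Definition 2.3.** A set $A$ is *arcwise connected* if any two of its points are joined by a continuous curve in $A$. It is *contractible* if its identity map is homotopic in $A$ to a constant map. A set $A\subset X$ is a *retract* of $X$ if some continuous map $X\to A$ fixes every point of $A$.

## 3. Arcwise connectedness and contractibility of the efficient set

In Sections 3 and 4 we assume that all the $f_i$ are semistrictly quasiconcave and that one of them is strictly quasiconcave. We number the objectives so that this one is $f_1$. For $a\in E(P)$, $t\ge0$ and $x\in X$, put
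$$\varphi_{a,t}(x)=\min\{f_1(x)-f_1(a)-t,\ f_2(x)-f_2(a),\ \dots,\ f_m(x)-f_m(a)\}.$$
This expression is jointly continuous in $(a,t,x)$.

**Lemma 3.1.** *For every $a\in E(P)$ and $t\ge0$, the function $\varphi_{a,t}$ has exactly one maximizer on $X$.*

*Proof.* The maximum value $v$ is attained because $X$ is compact. Suppose that two distinct points attain it, and let $z$ be their midpoint. Since $f_1$ is strictly quasiconcave and the other objectives are quasiconcave,
$$f_1(z)>f_1(a)+t+v,\qquad f_i(z)\ge f_i(a)+v\quad(i\ge2).\tag{3.1}$$
If $v\ge0$, then (3.1) gives $F(a)<F(z)$, contrary to the efficiency of $a$.

If $v<0$, let $w=(1-s)z+sa$ with $0<s<1$. By (2.1) with $c=f_i(a)+v$, we have $f_i(w)>f_i(a)+v$ for every $i\ge2$. For small $s$, continuity also gives $f_1(w)>f_1(a)+t+v$. Thus $\varphi_{a,t}(w)>v$, contrary to the definition of $v$. ∎

Denote the maximizer in Lemma 3.1 by $H(a,t)$.

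**Theorem 3.1** (Huy [6], Benoist [2]). *Let $X\subset\mathbb R^n$ be nonempty, compact and convex. Let $f_1,\dots,f_m$ be continuous and semistrictly quasiconcave on $X$, and let at least one of them be strictly quasiconcave. Then $E(P)$ is contractible and arcwise connected.*

*Proof.* The strictly quasiconcave function $f_1$ has a unique maximizer $x^0$ on $X$, and uniqueness makes $x^0$ efficient. We check four properties of $H$.

(i) *$H(a,t)$ is efficient.* If $F(y)\ge F(H(a,t))$, then $y$ also maximizes $\varphi_{a,t}$. Hence $y=H(a,t)$.

(ii) *$H$ is continuous on $E(P)\times[0,\infty)$.* Let $(a^k,t_k)\to(a,t)$ in this set, and put $x^k=H(a^k,t_k)$. For every $y\in X$ we have $\varphi_{a^k,t_k}(x^k)\ge\varphi_{a^k,t_k}(y)$. Passing to the limit along subsequences shows that every cluster point of $(x^k)$ maximizes $\varphi_{a,t}$, and so equals $H(a,t)$. Since $X$ is compact, $x^k\to H(a,t)$.

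(iii) *$H(a,0)=a$.* Since $a$ is efficient, $\varphi_{a,0}(x)\le0=\varphi_{a,0}(a)$ for all $x\in X$.

(iv) *There is $T>0$ such that $H(a,T)=x^0$ for all $a\in E(P)$.* Choose $T>0$ with $|f_i(x)-f_i(y)|\le T/2$ for all $i$ and all $x,y\in X$. Then the first term in the definition of $\varphi_{a,T}$ is at most $-T/2$, and the others are at least $-T/2$. Hence $\varphi_{a,T}=f_1-f_1(a)-T$, whose maximizer is $x^0$.

Thus $H:E(P)\times[0,T]\to E(P)$ is a homotopy from the identity to the constant map $x^0$. In particular, the curve $t\mapsto H(a,t)$ joins any efficient point $a$ to $x^0$ within $E(P)$. ∎

The theorem is now proved. For completeness we deduce Corollary 3.1 and Theorem 3.2 of [6], using essentially the segment argument given there.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, the sets $F(E(P))$ and $E^w(P)$ are arcwise connected.*

*Proof.* The first set is a continuous image of $E(P)$. For the second, take $a\in E^w(P)$ and let $K=\{x\in X:F(x)\ge F(a)\}$. This set is compact and convex, it contains $a$, and it lies in $E^w(P)$. The unique maximizer of $f_1$ on $K$ is efficient, because any point dominating it would be another maximizer on $K$. So a segment in $E^w(P)$ joins $a$ to the arcwise connected subset $E(P)$. ∎

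**Remark 3.1.** The dimension of $X$ played no role. With nets in place of sequences in (ii), the same proofs work for a nonempty compact convex subset of any real Hausdorff topological vector space.

## 4. Retraction onto the efficient set in the case $m=2$

For two objectives, a single curve $t\mapsto H(b,t)$ passes through every efficient point. This yields Theorem 4.1 of [6].

**Theorem 4.1** (Huy [6]). *Under the assumptions of Theorem 3.1, if $m=2$ then $E(P)$ is a retract of $X$.*

*Proof.* Let $b$ maximize $f_1$ among the maximizers of $f_2$. Then $b\in E(P)$. Put
$$\tau(x)=\big(f_1(x)-f_1(b)\big)+\big(f_2(b)-f_2(x)\big),\qquad h(x)=H\big(b,\max\{0,\tau(x)\}\big).$$
By (i) and (ii), $h$ maps $X$ continuously into $E(P)$.

Let $a\in E(P)$. Since $f_2(a)\le f_2(b)$, the efficiency of $a$ forces $f_1(a)\ge f_1(b)$, so $\tau(a)\ge0$. Substitution gives
$$\varphi_{b,\tau(a)}=\varphi_{a,0}+f_2(a)-f_2(b).$$
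Hence $h(a)=H(a,0)=a$ by (iii). ∎

The restriction to $m=2$ is necessary. The following example adapts the familiar cone with a nonclosed efficient set, a construction going back to [1].

**Example 4.1.** Let $X\subset\mathbb R^3$ be the convex hull of the disc $\{(x_1,x_2,0):x_1^2+x_2^2\le1\}$ and the point $p=(1,0,1)$. Let
$$F(x)=(-\|x-p\|^2,\ x_1,\ x_2).$$
All three objectives are concave and the first is strictly concave, so Theorem 3.1 applies.

For $0<\theta<\pi/2$, the point $(\cos\theta,\sin\theta,0)$ is the only maximizer of $x_1\cos\theta+x_2\sin\theta$ on $X$, and is therefore efficient. As $\theta\to0$ these points tend to $q=(1,0,0)$, but $F(q)<F(p)$. Thus $E(P)$ is not closed, and so it is not a retract of $X$. In particular, the retraction announced in the abstract of [10] for concave objectives, one of them strictly quasiconcave, requires further assumptions.

Moreover, $\min_i\big(f_i(x)-f_i(q)\big)$ attains its maximum value $0$ on the whole segment $[q,p]$. So the efficiency of $a$ cannot be omitted from Lemma 3.1.
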